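# Exact Weighted Matroid Intersection with $O(n^{1.483}\log 2W)$ Expected Rank Queries

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a randomized exact algorithm for the weighted matroid intersection problem in the rank oracle model. For $n$ elements with non-negative integer weights at most $W$, and for every fixed $\delta>0$, it makes $O(n^{43/29+\delta}\log 2W)$ rank queries in expectation. In terms of $n$, the decomposition of Huang, Kakimura, and Kamiyama leads to $\tilde O(Wn^{3/2})$ rank queries, and the best previous bound with logarithmic dependence on $W$ is Tu's $\tilde O(n^{7/4}\log 2W)$. Our exponent $43/29<1.483$ is also below the exponent $3/2$ of the best published algorithm for the unweighted problem.

The algorithm searches for a weight splitting by an accelerated first-order method. Each step solves a randomly perturbed instance inside a small box, and randomly chosen constraints turn the solution into a gradient estimate of small norm.

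**Keywords** Matroid Intersection, Exact Algorithms, Rank Oracle, Acceleration

## 1 Introduction

An instance of the *weighted matroid intersection problem* consists of matroids $\mathbf M_1=(S,\mathcal I_1)$ and $\mathbf M_2=(S,\mathcal I_2)$ and weights $w\colon S\to\{0,1,\dots,W\}$, where $W\ge1$. We seek a set in $\mathcal I_1\cap\mathcal I_2$ of largest weight. Edmonds [7] showed that the problem is polynomially solvable, and much later work has reduced the number of oracle calls. We write $n=|S|$ and let $r$ be the smaller of the two ranks. A *rank query* returns the rank of a given set in one of the matroids. The notation $\tilde O$ hides powers of $\log n$.

Huang, Kakimura, and Kamiyama [13] reduced the problem to $W$ unweighted instances. The best published unweighted algorithm makes $\tilde O(n\sqrt r)$ rank queries [4]. Tu [26] obtained a subquadratic bound that is logarithmic in $W$. Table 1 summarizes these results. For $(1-\epsilon)$-approximation, $O(\epsilon^{-1}n\log n)$ rank queries suffice [14]; see also [6, 25].

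**Table 1** Exact algorithms for general matroids.

| Algorithm | Weight | Oracle | Queries |
|---|---|---|---|
| Blikstad [1] | Unweighted | Independence | $\tilde O(nr^{3/4})$ |
| Chakrabarty et al. [4] | Unweighted | Rank | $\tilde O(n\sqrt r)$ |
| Huang–Kakimura–Kamiyama [13] | Weighted | Independence | $O(Wnr^{1.5})$ |
| Ene–Nguyen [8] | Weighted | Independence | $\tilde O(nr\log 2W)$ |
| Lee–Sidford–Wong [17] | Weighted | Rank | $\tilde O(nr\log 2W)$ |
| [13] combined with [4] | Weighted | Rank | $\tilde O(Wn\sqrt r)$ |
| Tu [26] | Weighted | Rank | $\tilde O(nr^{3/4}\log 2W)$ |
| **This paper** | Weighted | Rank | $O(n^{1.483}\log 2W)$ |

### 1.1 Our Contribution

**Theorem 1** *For every fixed $\delta>0$, there is a randomized algorithm that, given rank oracles for two matroids and integer weights in $\{0,\dots,W\}$, always returns a maximum-weight common independent set. It makes $O(n^{43/29+\delta}\log 2W)$ rank queries in expectation and runs in expected polynomial time.*

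Suppose that $r=\Theta(n)$ and $W$ is polynomial in $n$. Then our bound for the whole weighted problem is polynomially smaller than the bound of [4] for a single one of the $W$ instances in [13]. In general, we improve on [26] when $r\ge n^{0.644}$, and on [4] when $r\ge n^{0.966}$. Rounding the weights to integers of size $O(r/\epsilon)$, as in [13, Lemma 5], gives a $(1-\epsilon)$-approximation with $O(n^{43/29+\delta}\log(2/\epsilon))$ expected rank queries for any $W$.

The result concerns the number of rank queries. We do not claim this bound for independence oracles or for the total running time.

### 1.2 Our Technique

We use weight scaling. In suitable units, each round starts with a weight splitting whose dual value is within $O(n)$ of the optimum. Optimizing the splitting over a box of radius $L$ gives two bases that differ in $O(n/L)$ elements, and $O(n/L)$ shortest paths make them equal. If the box costs $\tilde O(nL)$ queries and each path costs $\tilde O(n)$, the best total is $\tilde O(n^{3/2})$. We replace the large box by a sequence of small boxes whose centers move with momentum. This needs three ingredients.

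First, we solve a small box exactly. After a random perturbation of the weights, few elements lie on nearly shortest augmenting paths, and we recurse on those elements.

Second, acceleration needs gradients of small Euclidean norm, whereas the difference of two bases has entries $\pm1$. We *pin* a random set of coordinates by narrowing their ranges. We then determine which other coordinates would have been binding had they been pinned. Up to a negligible error, this gives a vector with the same expectation and much smaller entries.

Third, a small group of elements can miss all pins and reach the boundary of the box. A local auction finds these elements in advance, and they receive wider ranges.

### 1.3 Relation to Other Algorithms

Weight splitting is due to Frank [10]. Scaling with a pair of bases, the auction step, and the final shortest paths come from Fujishige and Zhang [11] and Shigeno and Iwata [24]. Tu [26] implemented that framework with rank queries, using the binary search of [4, 21]. His algorithm is the closest to ours.

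Our outer iteration adapts Nesterov's acceleration [20], in the spirit of level methods [16] and of acceleration with a ball oracle [3]. The perturbation argument follows the isolation lemma [19] and the smoothed analysis of successive shortest paths [2]. The identity behind the gradient estimate is a coordinatewise form of the sampling lemma of [5, 12]. Section 5 draws on local flow algorithms [22] and on random sampling in matroids [15].

### 1.4 Outline

Section 2 collects basic facts. Section 3 presents the algorithm and proves Theorem 1 from the guarantees of its procedures. Sections 4–6 implement these procedures.

## 2 Preliminaries

For vectors, $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum, and $x_+=x\vee0$. A scalar added to a vector is added to every coordinate. We write $\chi_X$ for the indicator vector of $X$, and $x(X)=\sum_{e\in X}x(e)$.

### 2.1 Matroids

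An *exchange* for a base $B$ is a pair $e\in B$, $e'\notin B$ such that $B-e+e'$ is a base. For weights $x$, it is *improving* if $x(e')>x(e)$. Let $\hat r(x)$ be the largest weight of a base. We use three standard facts (see [23]).

- **(M1)** A base has maximum weight if and only if it has no improving exchange.
- **(M2)** If the exchanges between $X\subseteq B$ and $Y\subseteq S\setminus B$ contain exactly one perfect matching, then $(B\setminus X)\cup Y$ is a base.
- **(M3)** $\hat r(x\vee y)+\hat r(x\wedge y)\le\hat r(x)+\hat r(y)$.

**Lemma 1** *If $X$ contains both elements of every improving exchange for $B$, then some maximum-weight base agrees with $B$ outside $X$.*

*Proof* Run the greedy algorithm, breaking ties in favor of $B$. An element of $B\setminus X$ comes first in its fundamental cocircuit, so it is chosen. An element outside $B\cup X$ comes last in its fundamental circuit, so it is rejected. □

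### 2.2 Matroid Intersection

Add $r$ coloops of weight zero to both matroids and truncate both to rank $r$. A rank query to a new matroid takes one original query. The added elements form a common base, and it suffices to find a maximum-weight common base.

A *pair* $B=(B_1,B_2)$ consists of one base of each matroid. Put $\partial B=\chi_{B_2}-\chi_{B_1}$. The elements of $B_1\setminus B_2$ are *sources*, and those of $B_2\setminus B_1$ are *sinks*. Both are called *terminals*, and $|\partial B|$ is their number. For integral weights $a=(a_1,a_2)$, let $a(B)=a_1(B_1)+a_2(B_2)$ and
$$g(p)=\max_B\{a(B)+\langle\partial B,p\rangle\}=\hat r_1(a_1-p)+\hat r_2(a_2+p).$$
By (M3), $g$ is submodular: $g(p\vee p')+g(p\wedge p')\le g(p)+g(p')$. When the ranks are equal, adding a scalar to $p$ does not change $g(p)$. We say that $B$ is *tight at $p$* if it attains the maximum. In that case,
$$g(p')\ge g(p)+\langle\partial B,p'-p\rangle\quad\text{for all }p'.\tag{1}$$

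For a box $[\underline p,\overline p]$, let $\mathrm{val}(B)$ be the minimum of $a(B)+\langle\partial B,p\rangle$ over the box. Then $\mathrm{val}(B)\le g(p)$ for every $p$ in the box. Equality holds if and only if $B$ is tight at $p$, $p=\overline p$ on the sources, and $p=\underline p$ on the sinks. We then call $(B,p)$ a *solution* of the box. If a solution exists, any maximizer of $\mathrm{val}$ and any minimizer of $g$ in the box form one. The *width* of a coordinate $e$ is $\overline p(e)-\underline p(e)$, and its *radius* is half the width.

Let $B$ be tight at $p$, and put $w_1=a_1-p$ and $w_2=a_2+p$. The *auxiliary graph* has vertex set $S$. An exchange $(e,e')$ for $B_1$ gives an arc $ee'$ of type 1. An exchange $(e,e')$ for $B_2$ gives an arc $e'e$ of type 2. For type $i$, the length $\ell$ of the arc is $w_i(e)-w_i(e')\ge0$. By (M1), $B$ is tight at $p+d$ if and only if
$$d(u)-d(v)\le\ell(uv)\quad\text{for every arc }uv.\tag{2}$$

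**Lemma 2** *Consider a path of length zero such that no arc of length zero skips forward along it. Performing its exchanges gives a pair that is tight at $p$. The vector $\partial B$ increases by one at the first vertex, decreases by one at the last, and is otherwise unchanged.*

*Proof* Fix a type. All perfect matchings of that type between the tails and heads used by the path have the same total length, namely zero. Any such matching other than the one on the path contains an arc that skips forward. So (M2) applies, and the weight of the base is unchanged. Each exchange adds $1$ to $\partial B$ at the tail and $-1$ at the head. □

**Lemma 3** (1) *Given an element $u$, a set $X$, and numbers $c(v)$ for $v\in X$, we can minimize $\ell(uv)+c(v)$ or $\ell(vu)+c(v)$ over $X$ with $O(\log n)$ rank queries.*

(2) *Given $F\subseteq S$ with initial labels, we can compute shortest paths inside $F$, in either direction and with the fewest arcs, using $\tilde O(|F|)$ rank queries.*

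*Proof* (1) Treat the two types separately. The objective is a term depending on $u$ plus a term depending on $v$, so we can sort the candidates. One query tells whether $u$ has an exchange with some member of a set $Y$: ask for the rank of $(B_i-u)\cup Y$ if $u\in B_i$, and of $(B_i\setminus Y)+u$ otherwise. Now use binary search.

(2) Eppstein [9] showed how to maintain the minimum of an arbitrary function on $X\times Y$ under insertions and deletions in $X$ and $Y$. His method makes $O(\log^2n)$ amortized nearest-neighbor queries per update, each asking for the best partner of one element in a subset of the other side. Apply it in Dijkstra's algorithm to the settled and unsettled vertices, answering the queries by (1). To break ties by the number of arcs, multiply all labels and lengths by $n+1$ and add one to each length. □

## 3 Exact Algorithm

Fix a positive integer $A$. Hidden constants may depend on $A$. By adding loops, which increases $n$ by a constant factor, we may assume that $n=\gamma^{29}$ and $\gamma=\Lambda^A$ for a sufficiently large integer $\Lambda$. Set
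$$N=n^6,\quad T=\gamma^6,\quad m=\gamma^{25},\quad\sigma=\Lambda^2\gamma^8N,\quad\varphi=\Lambda\gamma^7N,\quad\Delta=\gamma^{22}N.$$
With $C=4\cdot5^{11A}$, define for $0\le i\le A$
$$R_i=\gamma T\sigma/\Lambda^i,\qquad k_i=4(8C)^i\gamma^{14}.$$

Each round of the algorithm fixes integral weights $b=(b_1,b_2)$. A *perturbation* $\xi=(\xi_1,\xi_2)$ has $2n$ independent entries, uniform in $\{0,\dots,N-1\}$. We write $g_\xi$ for the function $g$ with $a=b+\xi$. Let $w^j=\lfloor4nw/2^j\rfloor$.

> **Algorithm 1: Exact algorithm**
>
> **Step 1.** Let $I$ be the common base of added elements. Set $w_1:=w_2:=0$, and let $j\ge0$ be the least integer with $w^j=0$.
>
> **Step 2.** While $j>0$, do the following.
>
> - **(2-1)** Set $j:=j-1$, $b_1:=2w_1$, and $b_2:=Nw^j-2w_1$.
> - **(2-2)** Call Locate, which returns $\xi$, $p$, and a pair $B$ tight at $p$ for $g_\xi$. Repeat until $|\partial B|\le8k_A$.
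> - **(2-3)** While $B$ has a source, compute the distances $\mathrm{dist}$ from the sources, and let $t$ be the least distance of a sink. Add $(t-\mathrm{dist})_+$ to $p$. Apply Lemma 2 to a shortest source–sink path with the fewest arcs.
> - **(2-4)** Set $I:=B_1$, $w_1:=b_1+\xi_1-p$, and $w_2:=b_2+\xi_2+p$.
>
> **Step 3.** Return $I$ without the added elements.

The basic operation of Locate is solving a box. We prove the following lemma in Section 6.

**Lemma 4** (1) *For integral weights, every box with integral bounds has an integral solution. The minimizers of $g$ in the box have a smallest and a largest member, both integral.*

(2) *Suppose also that the box has at most three distinct widths, all at most $nN$, and that $\xi$ is drawn after the box is fixed. Then a solution for $g_\xi$ and both extreme minimizers can be found with $\tilde O(n+\|\overline p-\underline p\|_1/N)$ expected rank queries. The maximizer of $\mathrm{val}$ is unique with probability at least $1-2n/N$.*

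Every box needs a fresh perturbation, so we measure progress by a function independent of $\xi$. For each vector $\zeta$ of the form $\partial B$, let $\psi_\xi(\zeta)=\max\{(b+\xi)(B)\mid\partial B=\zeta\}$. Define
$$f(x)=\max_\zeta\{\mathbb E_\xi\psi_\xi(\zeta)+\langle\zeta,x\rangle-\varphi\|\zeta\|_1\}.$$
This function is convex and $1$-Lipschitz in each coordinate. The algorithm never evaluates it. Call $\xi$ *good* if $|\psi_\xi(\zeta)-\mathbb E\psi_\xi(\zeta)|\le\varphi\|\zeta\|_1+\Delta$ for all $\zeta$.

**Lemma 5** *A perturbation is good with probability at least $1-4e^{-\Lambda}$. For good $\xi$ and $\xi'$, the following hold.*

1. *$f(x)\le g_\xi(x)+\Delta$ for all $x$.*
2. *If $B$ is tight at $p$ for $g_\xi$, then $f(u)\ge g_\xi(p)+\langle\partial B,u-p\rangle-2\varphi|\partial B|-\Delta$ for all $u$.*
3. *For each integral $x$, there is an integral $\tilde x\in[x,x+4\varphi]$ with $g_{\xi'}(\tilde x)\le g_\xi(x)+2\Delta$.*

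*Proof* Each entry of $\xi$ changes $\psi_\xi(\zeta)$ by at most $N$. By the bounded differences inequality [18], a deviation of $t$ from the mean has probability at most $2\exp(-t^2/(nN^2))$. At most $(2n)^j$ vectors $\zeta$ have $\|\zeta\|_1=j$, and
$$(\varphi j+\Delta)^2\ge(j+1)\varphi\Delta=(j+1)\Lambda nN^2.$$
A union bound gives the stated probability.

Parts 1 and 2 follow from the definitions. For part 3, let $(B,p)$ solve the box with center $x$ and radius $2\varphi$ for $g_{\xi'}$. Part 2 with $u=x$ gives $g_{\xi'}(p)\le f(x)+\Delta$. Apply part 1 and take $\tilde x=p+2\varphi$. □

Locate will draw fewer than $n$ perturbations. It therefore agrees, with probability $1-o(1)$, with a run in which each perturbation is conditioned on being good. **Our query bounds refer to the actual run. All other statements about Locate and its procedures refer to the conditioned run.** In the conditioned run, the probability of non-uniqueness in Lemma 4 is at most $4n/N$.

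Locate has phases $i=1,\dots,A$. In Phase $i$, we write
$$R=R_i,\quad k=k_i,\quad D=2R/T,\quad D'=5^{11A}D,\quad\Gamma=kR/(4T).$$
These values satisfy
$$2\sigma\le D\le2\gamma\sigma/\Lambda,\qquad\Gamma\ge\gamma^{14}D/2.\tag{3}$$
One iteration is performed by the procedure Probe, whose guarantee is proved in Section 4.

**Lemma 6** *Given an integral vector $y$ and a number $\nu$, Probe makes $\tilde O(\Lambda^2\gamma^{37})$ expected rank queries and returns a vector $h$ and a number $\nu'$. Either $\nu'=\nu$, or $\nu'\le\nu-\Gamma$ and Probe also returns an integral $x'$ with $f(x')\le\nu'+\Delta$ and $\|x'-y\|_\infty\le D'$.*

*Moreover, there is $\Pi=\Theta(\sigma^2m/\Lambda)$, depending only on the phase, such that*
$$\mathbb E\big[2\langle h,u-y\rangle+\|h\|_2^2\big]\le\Pi\Big(\frac\Lambda\Gamma\,\mathbb E[\nu-\nu']-\frac12\Big)\tag{4}$$
*for every fixed $u$ with $\|u-y\|_\infty\le D$ and $f(u)\le\nu-2\Gamma+2\Delta$.*

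> **Algorithm 2: Locate**
>
> **Step 1.** Draw $\xi$. Set $x:=0$ and $\nu:=g_\xi(0)$.
>
> **Step 2.** For $i=1,\dots,A$, repeat the following *attempt* until one fails, but at most $\Lambda+1$ times.
>
> - **(2-1)** Set $x_0:=x$, $\nu_0:=\nu$, and $z:=x$.
> - **(2-2)** While $\nu>\nu_0-kR/2$, for at most $\Lambda^4T$ iterations:
>   - Call Probe with $y:=\lfloor(1-1/T)x+z/T\rfloor$ and $\nu$.
>   - Replace $z$ by the projection of $z-Th$ onto $[x_0-R,x_0+R]$.
>   - If $\nu'<\nu$, set $x:=x'$ and $\nu:=\nu'$.
> - **(2-3)** If still $\nu>\nu_0-kR/2$, the attempt *fails*. In that case restore $x:=x_0$ and $\nu:=\nu_0$.
>
> **Step 3.** Draw a fresh $\xi$. Return it with a solution $(B,p)$ of $[x-R_A,x+R_A]$.

### 3.1 Analysis

Throughout Locate we have $f(x)\le\nu+\Delta$.

**Lemma 7** *During an attempt, $\|x-x_0\|_\infty\le CR$. Suppose that $f\ge\nu_0-O(\Lambda kR)$ on this ball, and that some $p^*$ with $\|p^*-x_0\|_\infty\le R$ has $f(p^*)\le\nu_0-kR$. Then the attempt fails with probability $O(\Lambda^{-2})$.*

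*Proof* The first claim follows by induction from
$$\|x'-x_0\|_\infty\le(1-1/T)\|x-x_0\|_\infty+R/T+1+D'.$$

In an iteration, put $u=y+(p^*-z)/T$. Then $\|u-y\|_\infty\le D$, and $u$ differs from $(1-1/T)x+p^*/T$ by less than one in each coordinate. Since $f(p^*)\le\nu-kR/2$, convexity gives
$$f(u)\le\nu+\Delta-\frac{kR}{2T}+n\le\nu-2\Gamma+2\Delta.$$
So (4) applies. Projection does not increase the distance to $p^*$. Hence $\|z-p^*\|_2^2/T^2$ increases by at most $2\langle h,u-y\rangle+\|h\|_2^2$. It follows that
$$\Psi=\|z-p^*\|_2^2/T^2+\Pi\Lambda\nu/\Gamma$$
decreases by at least $\Pi/2$ in conditional expectation in each iteration.

The first term of $\Psi$ is non-negative, and initially it is at most $nD^2/4=O(T\Pi)$, because $n\gamma^2=Tm$. The number $\nu$ can fall by only $O(\Lambda kR)$, so the second term can fall by only $O(\Lambda^2T\Pi)$. Thus the expected number of iterations is $O(\Lambda^2T)$. Markov's inequality completes the proof. □

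**Lemma 8** *Locate makes $\tilde O(\Lambda^7\gamma^{43})$ expected rank queries. Suppose that some common base $I$ satisfies*
$$g_\xi(0)\le b_1(I)+b_2(I)+7nN\quad\text{for all }\xi.\tag{5}$$
*Then the returned pair has $|\partial B|\le8k_A$ with probability $1-O(1/\Lambda)$.*

*Proof* There are $O(\Lambda^5T)$ calls of Probe, and Step 3 costs $\tilde O(nT\sigma/N)=\tilde O(\Lambda^2\gamma^{43})$. This gives the query bound.

We claim that, with the stated probability, the values after each Phase $i$ satisfy
$$f(p)>\nu-k_iR_i\quad\text{whenever }\|p-x\|_\infty\le R_i.\tag{6}$$
For $i=0$, this follows from (5), since $f\ge b_1(I)+b_2(I)$ everywhere and $k_0R_0=4\Lambda^2nN$.

Assume (6) for $i-1$, with values $\bar x$ and $\bar\nu$. Since $f(\bar x)\le\bar\nu+\Delta$ and $\Delta\le k_{i-1}R_{i-1}$, convexity yields
$$f(p)\ge\bar\nu-2k_{i-1}\big(R_{i-1}+\|p-\bar x\|_\infty\big)\quad\text{for all }p.\tag{7}$$
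After $s$ successful attempts, $\nu\le\bar\nu-4sCk_{i-1}R_i$ and $\|x-\bar x\|_\infty\le sCR_i$. Together with (7), this gives $2sCR_i\le3R_{i-1}$, so $s\le\Lambda$. The phase therefore ends with a failed attempt. Inequality (7) also supplies the lower bound required by Lemma 7 for every attempt of the phase. Hence (6) is false after Phase $i$ with probability $O(1/\Lambda)$. This proves the claim.

For the solution $(B,p)$ in Step 3, Lemma 5 and (6) give
$$\nu+\Delta\ge f(x)\ge g_\xi(p)+(R_A-2\varphi)|\partial B|-\Delta,\qquad g_\xi(p)\ge\nu-k_AR_A-\Delta.$$
Thus $|\partial B|\le(k_AR_A+3\Delta)/(R_A-2\varphi)\le8k_A$. □

*Proof of Theorem 1* Between rounds, $I$ is a $w_i$-maximum base of $\mathbf M_i$ for $i=1,2$, and
$$0\le w_1+w_2-Nw^j\le2N.$$
This holds initially and after Step (2-4). It implies that, after Step (2-1), the entries of $b_2-2w_2$ lie in $[-4N,N]$. So (5) holds, and Step (2-2) calls Locate $O(1)$ times in expectation.

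In Step (2-3), a sink is always reachable. Otherwise we could raise $p$ indefinitely on the reachable set while keeping $B$ tight. Then $g_\xi$ would tend to $-\infty$, although $g_\xi\ge b_1(I)+b_2(I)$. The update of $p$ satisfies (2) and gives the chosen path length zero. Each augmentation removes two terminals, so Step (2-3) makes $\tilde O(nk_A)=\tilde O(\gamma^{43})$ queries.

At the end, every common base $X$ satisfies
$$4nN\,w(X)\le(w_1+w_2)(X)\le(w_1+w_2)(I)\le4nN\,w(I)+2nN.$$
Since $w$ is integral, $I$ is optimal. There are $O(\log(nW))$ rounds, each with $\tilde O(n^{43/29+7/(29A)})$ expected queries. Choose $A\ge1/\delta$. All other computation, including that in the following sections, takes expected polynomial time. □

## 4 Implementation of Probe

Probe solves a constant number of boxes centered at $y$, with sparser and sparser pins. Between two boxes it calls the procedure Find_Free_Set. Its guarantee, proved in Section 5, says that a vector respecting the pins can be truncated at small cost.

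**Lemma 9** *Let $B$ be tight at an integral $x$ for $g_\xi$, with $|\partial B|\le K$ and $\|x-y\|_\infty\le D'$. Let $U\subseteq S$ and $0<Q<1$. Find_Free_Set returns a random set $U'\supseteq U$ with $\mathbb E|U'|\le|U|+\tilde O(K/Q)$, using $\tilde O(|U'|\gamma^3D'/N)$ rank queries.*

*Suppose that $\xi$ is good. Let $P$ be drawn afterwards, containing each element of $S\setminus U$ independently with probability $Q$. Then there is a random variable $\beta$ with*
$$\mathbb E\beta=O(N\gamma^{-3}\,\mathbb E|U'|+\varphi K+\Delta)$$
*and the following property. For every good $\xi'$, there are integral vectors $x^-\le x\le x^+$, within $4\varphi$ of $x$ outside $U'$, such that for integral $p$:*

1. *if $p\le y+D'$, and $p\le x$ on $P$, then $g_{\xi'}(p\wedge x^+)\le g_{\xi'}(p)+\beta$;*
2. *if $p\ge y-D'$, and $p\ge x$ on $P$, then $g_{\xi'}(p\vee x^-)\le g_{\xi'}(p)+\beta$.*

Put $\kappa_j=m/\Lambda^j$, and let $J$ be the least integer with $\sigma\kappa_J\le\Gamma$. Then $1\le J\le11A$ and $\sigma\kappa_J>\Gamma/\Lambda$. Define
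$$Q_j=\Lambda^{-j},\quad\rho_j=5^j\sigma,\quad\eta_j=\frac{\sigma\Lambda^j}{4J},\quad\Pi=2\eta_j\sigma\kappa_{j+1}=\frac{\sigma^2m}{2J\Lambda},\quad c=\nu-2\Gamma.$$

> **Algorithm 3: Probe**
>
> **Step 1.** For $j=0,1,\dots$, perform the following stage.
>
> - **(1-1)** If $j=0$, set $U_0:=\emptyset$ and $P_0:=S$. Otherwise, obtain $U_j$ by applying Find_Free_Set to the previous stage's perturbation and solution, with $U=U_{j-1}$ and $Q=Q_j$. Then put each element of $S\setminus U_{j-1}$ into $P_j$ independently with probability $Q_j$.
> - **(1-2)** Form the box with center $y$ and radius $\sigma$ on $P_j$, radius $D'$ on $U_j\setminus P_j$, and radius $\rho_j$ elsewhere. Draw a fresh $\xi$ and compute a solution $(B^j,p^j)$. Set $\nu_j:=g_\xi(p^j)$, $K_j:=|\partial B^j|$, and $d_j:=\nu_j-c+\sigma K_j/2$.
> - **(1-3)** If $j=0$, set $s_0:=\partial B^0$. Otherwise, for $e\notin U_{j-1}\cup P_j$, set $s_j(e):=-Q_j/(1-Q_j)$ if all minimizers exceed $y(e)+\sigma$ at $e$, and $s_j(e):=Q_j/(1-Q_j)$ if all are below $y(e)-\sigma$ at $e$. All other entries of $s_j$ are zero.
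> - **(1-4)** If $\nu_j\le\nu-\Gamma$, set $(x',\nu'):=(p^j,\nu_j)$ and go to Step 2. Otherwise, if $d_j>\sigma\kappa_{j+1}$, set $\nu':=\nu$ and go to Step 2.
>
> **Step 2.** Return $\nu'$, the vector $x'$ if defined, and $h:=\sum_j\eta_js_j$, summed over the stages performed.

Step (1-3) needs only the two extreme minimizers from Lemma 4.

### 4.1 Analysis

If $\nu_j>\nu-\Gamma$, then $d_j>\Gamma+\sigma K_j/2$. Hence there are at most $J$ stages, and Stage $j\ge1$ is reached only if $K_{j-1}\le2\kappa_j$. We regard all quantities of a stage that is not reached as zero. Since $\kappa_j/Q_j=m$, Lemma 9 gives
$$\mathbb E|U_j|=\tilde O(m).\tag{8}$$

Let $L_j$ be the number of terminals of $B^j$ outside $U_j\cup P_j$.

**Lemma 10** $\mathbb EL_j=\tilde O\big((\Delta+\varphi\kappa_j)/\sigma\big)$.

*Proof* We have $L_0=0$. For $j\ge1$, apply Lemma 9 with $x=p^{j-1}$, taking for $\xi'$ the perturbation of Stage $j$. Outside $U_{j-1}$, the vector $x$ is within $\rho_{j-1}$ of $y$. Put $t=\sigma+\rho_{j-1}$ and
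$$p'=p^j\wedge(x^++t),\qquad p''=p'\vee(x^--t).$$
Outside $U_{j-1}$, we have $x^++t\ge y+\sigma$ and $x^--t\le y-\sigma$. On $U_{j-1}$, we have $x^++t\ge y-D'$ and $x^--t\le y+D'$. So both $p'$ and $p''$ lie in the box of Stage $j$.

On $P_j$, we have $p^j-t\le x\le p'+t$. Apply the two parts of Lemma 9 to $p^j-t$ and $p'+t$. Since $g_{\xi'}$ is invariant under adding a scalar,
$$g_{\xi'}(p'')\le g_{\xi'}(p^j)+2\beta.$$

Outside $U_j$, the vector $p''$ is within $2\rho_{j-1}+\sigma+4\varphi\le\rho_j-\sigma$ of $y$. Thus every term of $\langle\partial B^j,p''-p^j\rangle$ is non-negative, and each terminal counted by $L_j$ contributes at least $\sigma$. By (1), $\sigma L_j\le2\beta$. Now use (8) and $N\gamma^{-3}m=\Delta$. □

**Lemma 11** *Let $\hat s_j$ equal $\partial B^j$ on $P_j$ and zero elsewhere. Conditioned on everything preceding the choice of $P_j$,*
$$\|\mathbb Es_j-\mathbb E\hat s_j\|_1\le4n^2/N\quad\text{and}\quad\mathbb E\|s_j\|_2^2\le2Q_j\,\mathbb EK_j.$$

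*Proof* The case $j=0$ is immediate. For $j\ge1$ and $e\notin U_{j-1}$, consider the box obtained by using $P_j-e$ in place of $P_j$. Let $\omega_e=-1$ if all its minimizers exceed $y(e)+\sigma$ at $e$. Let $\omega_e=1$ if all are below $y(e)-\sigma$, and let $\omega_e=0$ otherwise. Since $\omega_e$ is independent of the event $e\in P_j$,
$$\mathbb Es_j(e)=\mathbb E[\omega_e\chi_{P_j}(e)],\qquad\mathbb E|s_j(e)|=\mathbb E[|\omega_e|\chi_{P_j}(e)].\tag{9}$$

We compare $\omega_e$ with $\partial B^j(e)$ for $e\in P_j$. First suppose that $\omega_e\ne0$, and let $p$ be a minimizer in the enlarged box. By (1),
$$0>g_\xi(p)-g_\xi(p^j)\ge\partial B^j(e)\,\big(p(e)-p^j(e)\big),$$
because the other coordinates contribute non-negative terms. Hence $\partial B^j(e)=\omega_e$. By (9), $\mathbb E\|s_j\|_1\le\mathbb EK_j$. As $\|s_j\|_\infty\le2Q_j$, the second claim follows.

Now suppose that $\omega_e=0$. The minimizers in the enlarged box form a convex set, so one of them lies in the original box. The two boxes thus have the same optimal value. Let $B'$ be an optimal pair for the enlarged box. If $e$ were a terminal of $B'$, narrowing the range of $e$ would raise $\mathrm{val}(B')$ above this value, which is impossible. So $\partial B'(e)=0$, and $B'$ is also optimal for the original box.

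Consequently, if $B^j$ is the unique optimal pair, then $\partial B^j(e)=\omega_e$ for all $e\in P_j$. Uniqueness fails with probability at most $4n/N$. With (9), this proves the first claim. □

*Proof of Lemma 6* By Lemmas 4 and 9 and by (8), the expected number of queries is
$$\tilde O(n\sigma/N+m\gamma^3D'/N)=\tilde O(\Lambda^2\gamma^{37}).$$
The assertions about $x'$ follow from Lemma 5 and $\rho_j\le D'$.

To prove (4), consider $\partial B^j(e)(u(e)-p^j(e))$ for a terminal $e$. It equals $\sigma+\hat s_j(e)(u(e)-y(e))$ on $P_j$. It is at least $D'-D\ge\sigma$ on $U_j\setminus P_j$, and at least $\sigma-D$ elsewhere. Lemma 5, together with $f(u)\le c+2\Delta$ and $\varphi\le\sigma/8$, therefore gives
$$\langle\hat s_j,u-y\rangle\le c-\nu_j-\tfrac34\sigma K_j+DL_j+3\Delta.$$
Also $\|h\|_2^2\le J\sum_j\eta_j^2\|s_j\|_2^2$, and Lemma 11 gives $J\eta_j^2\,\mathbb E\|s_j\|_2^2\le\eta_j\sigma\,\mathbb EK_j/2$. Whether Stage $j$ is reached is determined before $P_j$ is drawn. We may thus sum over the stages to obtain
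$$\mathbb E\big[2\langle h,u-y\rangle+\|h\|_2^2\big]\le-\mathbb E\sum_j2\eta_jd_j+\sum_{j<J}2\eta_j\big(D\,\mathbb EL_j+3\Delta+4n^2D/N\big).\tag{10}$$

By Lemma 10, the last expression in parentheses is $\tilde O\big((D/\sigma)(\Delta+\varphi\kappa_j)\big)$. By (3),
$$\frac D\sigma\Delta=\frac{D\gamma^{14}}{\Lambda^2}\le\frac{2\Gamma}{\Lambda^2}\le\frac{2\sigma\kappa_{j+1}}\Lambda,\qquad\frac D\sigma\varphi\kappa_j\le\frac{2\sigma\kappa_{j+1}}\Lambda.$$
So the second sum in (10) is $\tilde O(\Pi/\Lambda)$, which is at most $\Pi/2$.

Every stage before the last has $d_j>0$. If $\nu'=\nu$, the last stage has $2\eta_jd_j>\Pi$. Otherwise, the last stage has
$$-2\eta_jd_j\le\frac{\Pi\Lambda}\Gamma(c-\nu')_+\le\frac{\Pi\Lambda}\Gamma(\nu-\nu')-\Pi,$$
where we used $2\eta_j\le\Pi/(\sigma\kappa_J)$ and $\nu-\nu'\ge\Gamma+(c-\nu')_+$. In both cases, $-\sum_j2\eta_jd_j\le\Pi\Lambda(\nu-\nu')/\Gamma-\Pi$. Substituting into (10) proves (4). □

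## 5 Implementation of Find_Free_Set

We construct a set $U^+\supseteq U$ for part 1 of Lemma 9. Exchanging the matroids and negating the potentials gives a set $U^-$ for part 2. The procedure returns $U'=U^+\cup U^-$, and $\beta$ is the sum of the two error terms.

Write $g=g_\xi$ and $a=b+\xi$. Let $\theta=N/\gamma^3$ and $q=Q/\lceil C_0\log n\rceil$ for a sufficiently large constant $C_0$. The auction maintains vectors $\pi_1,\pi_2$ such that each entry of $\pi_2-\pi_1$ is $0$ or $\theta$. It also maintains an $(a_1-\pi_1)$-maximum base $B_1$ and an $(a_2+\pi_2)$-maximum base $B_2$.

> **Algorithm 4: Local auction**
>
> **Step 1.** Start with the given pair and $\pi_1:=\pi_2:=x$.
>
> **Step 2.** Perform $\lceil C_0\log n\rceil$ runs. In each run, erase all marks and mark each element of $S\setminus U$ independently with probability $q/2$. While there is an unmarked source $e$ with $\pi_1(e)<y(e)+D'$, do the following.
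>
> - If $\pi_2(e)=\pi_1(e)$, add $\theta$ to $\pi_2(e)$. Make the best exchange bringing $e$ into $B_2$, if it is improving.
> - Otherwise, add $\theta$ to $\pi_1(e)$. Make the best exchange removing $e$ from $B_1$, if it is improving.
>
> **Step 3.** Return the set $U^+$ consisting of $U$ and all processed elements.

### 5.1 Analysis

*Proof of Lemma 9* A step changes the weight of one element, so the best exchange involving that element restores maximality. It costs $O(\log n)$ queries by binary search. Each element is processed $O(D'/\theta)$ times. This proves the query bound.

A step does not increase the number of sources, and every source other than $e$ remains a source. So at most $K$ marked elements become sources in a run. Reveal the mark of an element of $S\setminus U$ only when it is first a source in that run. The expected number of revealed elements is then at most $2K/q$. Hence $\mathbb E|U^+|\le|U|+\tilde O(K/Q)$.

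The rest of the proof has three steps.

*A penalized problem.* Let $v^*$ minimize
$$\tilde g(p)=g(p)+q\,p(S\setminus U)$$
over the integral points of $[x,y+D']$. Let $\pi$ be the value of $\pi_1$ after Run $l$, and put $d=(v^*-\pi)_+$ and $Y_l=d(S\setminus U)$. Let $M_l$ be the sum of $d$ over the marked elements. Marked elements do not move during the run, so $\mathbb EM_l=(q/2)\,\mathbb EY_{l-1}$.

The current pair is within $\theta|U^+|$ of the maximum defining $g(\pi)$. Each of its sources is marked or has $d=0$. Therefore $g(\pi\vee v^*)\ge g(\pi)-\theta|U^+|-M_l$. By submodularity,
$$0\le\tilde g(\pi\wedge v^*)-\tilde g(v^*)\le\theta|U^+|+M_l-qY_l.$$
Taking expectations gives $q\,\mathbb EY_l\le\theta\,\mathbb E|U^+|+(q/2)\,\mathbb EY_{l-1}$, with $Y_0\le2nD'$. Let $v=\pi\wedge v^*$ after the last run, and let $\beta_0=\tilde g(v)-\tilde g(v^*)$. It follows that $\mathbb E\beta_0\le2\theta\,\mathbb E|U^+|+1$. Moreover, $v=x$ outside $U^+$, and every integral $p\in[x,y+D']$ satisfies
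$$g(p)\ge g(v)-\beta_0-q\,(p-v)_+(S\setminus U).\tag{11}$$

*Replacing the penalty by pins.* Condition on the auction. For $X\subseteq S\setminus U$, let $\mu(X)$ be the minimum of $g$ over $[x,y+D']$ subject to $p\le v$ on $X$. Let $p_X$ be the smallest minimizer.

Impose the further constraint $p(e)\le t$. The resulting minimum is convex in $t$, is integral at integers by Lemma 4(1), and exceeds $\mu(X)$ when $t<p_X(e)$. So it rises by at least one for each unit decrease of $t$ below $p_X(e)$. This shows that
$$\mu(X+e)-\mu(X)\ge(p_X(e)-v(e))_+.$$
Now let $X$ contain each element of $S\setminus U$ independently with probability $t$, and put $\Phi(t)=\mathbb E\mu(X)$. Since $\mu$ is monotone, (11) gives
$$\Phi'(t)=\sum_{e\notin U}\mathbb E[\mu(X+e)-\mu(X-e)]\ge\mathbb E\,(p_X-v)_+(S\setminus U)\ge\frac{g(v)-\beta_0-\Phi(t)}q.$$
We also have $g(v)-\Phi(0)\le2nD'$. Integrating up to $t=Q$ yields
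$$g(v)-\mathbb E\mu(P)\le\beta_0+2nD'e^{-Q/q}\le\beta_0+1.\tag{12}$$

*Changing the perturbation.* By Lemma 5, choose an integral $x^+\in[v,v+4\varphi]$ with $g_{\xi'}(x^+)\le g(v)+2\Delta$. Let $p$ be as in part 1 of Lemma 9, and put $p'=p\vee x^+$. Again by Lemma 5, choose $p''\in[p',p'+4\varphi]$ with $g(p'')\le g_{\xi'}(p')+2\Delta$.

The vector $(p''-8\varphi)\vee x$ is feasible in the definition of $\mu(P)$. The vector $(p''-8\varphi)\wedge x$ is within $8\varphi$ of $x$. Its $g$-value is therefore at least $g(x)-8\varphi K$, by (1) for the input pair. Submodularity gives $\mu(P)\le g(p'')+8\varphi K$. Using submodularity once more,
$$g_{\xi'}(p\wedge x^+)-g_{\xi'}(p)\le g_{\xi'}(x^+)-g_{\xi'}(p')\le g(v)-\mu(P)+8\varphi K+4\Delta.$$
The right-hand side is non-negative and does not depend on $p$ or $\xi'$. By (12), it has the required expectation. □

## 6 Implementation of the Box Solver

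We now prove Lemma 4, using only Section 2. The solver starts with a box of width zero and gradually raises its upper bounds.

Consider two matroids, possibly of different ranks, whose ground set is partitioned into $F$ and $Z$. Let $B$ be tight at $p$. A *$t$-step* is an integral solution $(B',p+d)$ of $[p,p+t\chi_F]$ that creates no new sink and no new source in $F$. A $t$-step followed by a $t'$-step is a $(t+t')$-step. If $(B,p)$ solves a box $[\underline p,\overline p]$ with $\underline p=\overline p$ on $Z$, then a $t$-step solves $[\underline p,\overline p+t\chi_F]$.

For $v\in F$, let $\mathrm{dist}_{\rm in}(v)$ be its distance, inside $F$, from the sources in $F$. Let $\mathrm{dist}_{\rm out}(v)$ be its distance to the *targets*, which are the sinks and the elements of $Z$. Put
$$d^+=(t-\mathrm{dist}_{\rm in})_+,\qquad d^-=t\wedge\mathrm{dist}_{\rm out}$$
on $F$, and $d^+=d^-=0$ on $Z$. Then $d^-$ satisfies (2), and $d^+$ violates (2) only on arcs from $F$ to $Z$. The *corridor* is
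$$\{v\in F\mid d^-(v)<d^+(v)\}=\{v\in F\mid\mathrm{dist}_{\rm in}(v)+\mathrm{dist}_{\rm out}(v)<t\}.$$
By Lemma 3, it can be computed with $\tilde O(|F|)$ queries, since from each element of $F$ only the shortest arc into $Z$ matters.

To *fix* a set $O$ is to contract $O\cap B_i$ and delete $O\setminus B_i$ in $\mathbf M_i$, for $i=1,2$. This removes $O$ from the auxiliary graph and leaves the other arcs unchanged.

> **Algorithm 5: Advance$(F,t)$**
>
> **Step 1.** If $F=\emptyset$, return the current pair and potential.
>
> **Step 2.** If $t=1$, repeatedly apply Lemma 2 to a zero-length path with the fewest arcs from a source in $F$ to a target. When none remains, return the current pair and $p+d^+$.
>
> **Step 3.** Otherwise, compute $d^-$, $d^+$, and the corridor $F'$, and fix $F\setminus F'$. Call Advance$(F',\lfloor t/2\rfloor)$ and then Advance$(F',\lceil t/2\rceil)$, obtaining $(B',p+d)$.
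>
> **Step 4.** Restore the fixed elements, extend $d$ by zero, and return $B'$ and $p+d^*$, where $d^*=d^+\wedge(d^-\vee d)$.

### 6.1 Analysis

Step 2 returns a $1$-step, because every arc leaving the support of the final $d^+$ has length at least one, and this support contains no sink. The next lemma gives correctness for all $t$ by induction.

**Lemma 12** *Let $t\ge0$, and let $F'\subseteq F$ contain the corridor. If $(B',p+d)$ is a $t$-step after fixing $O=F\setminus F'$, then Step 4 produces a $t$-step in the original matroids.*

*Proof* We first work in the minors and write $G(x)$ for their value $g(p+x)$. The pair $B$ is tight at $p+d^-$, and $d^-$ vanishes on its sinks. By (1), $G(d^-\wedge d)\ge G(d^-)$. By submodularity, $d'=d^-\vee d$ satisfies $G(d')\le G(d)$.

Next, $d^+$ violates only arcs from $F'$ to $Z$. By Lemma 1, some pair $B''$ tight at $p+d^+$ differs from $B$, in matroid $i$, only at the ends of violated arcs of type $i$. A change at a tail increases $\partial B$, so $\partial B''\ge\partial B$ on $F'$. The vector $(d'-d^+)_+$ vanishes on $Z$ and on the sources of $B$ in $F'$. By (1), $G(d^+\vee d')\ge G(d^+)$. Hence $G(d^*)\le G(d')\le G(d)$, and $(B',p+d^*)$ is a solution in the minors.

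Now return to the original matroids. On $O$, we have $d^*=d^+\le d^-$. Thus $d^*=t$ on the sources in $O$, and $d^*=0$ on the sinks in $O$. We check (2) for every arc $uv$ of $B$ with an end in $O$.

- If $v\in O$, then $d^*(u)\le d^+(u)\le d^+(v)+\ell(uv)=d^*(v)+\ell(uv)$.
- If $u\in O$ and $v\in Z$, then $d^*(u)\le d^-(u)\le\ell(uv)$.
- If $u\in O$ and $v\in F$, then $d^*(u)=(d^+\wedge d^-)(u)\le(d^+\wedge d^-)(v)+\ell(uv)\le d^*(v)+\ell(uv)$.

By Lemma 1, some pair tight at $p+d^*$ agrees with $B$ on $O$. Since $B'$ is best among such pairs, it is tight as well. □

To solve $[\underline p,\overline p]$, start with greedy bases at $p=\underline p$. Go through the distinct positive widths in decreasing order. For each width, let $F$ consist of the coordinates of at least that width. Call Advance with $t$ equal to the difference from the next smaller width, or from zero for the last one. The result is an integral solution $(B,p)$.

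The minimizers of $g$ in the box are the vectors $p+d$ in the box for which $d$ satisfies (2) and vanishes on the terminals. This is an integral system of difference constraints. Its smallest and largest solutions are given by two shortest-path computations. This proves Lemma 4(1).

For the query bound, fix a top-level call that starts from a solution of $[\underline p,\overline p_0]$ and has free set $F_0$. Each recursive call corresponds to a time interval $[\lambda,\lambda+t]$ that does not depend on $\xi$. The *box at time $\lambda$* is $[\underline p,\overline p_0+\lambda\chi_{F_0}]$.

Every pair held at time $\lambda$, with the fixed elements restored, maximizes $\mathrm{val}$ for this box. To see this, compose the steps completed so far and apply Lemma 12 outwards along the recursion. The lemma applies because the corridor for a shorter step is contained in the corridor for a longer one.

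**Lemma 13** *A given $v\in F_0$ lies in the corridor of the call for $[\lambda,\lambda+t]$ with probability at most $4t/N$.*

*Proof* For the box at time $\lambda$, let $\tau_i$ be the best value of a pair with $v\in B_i$ minus the best value of a pair with $v\notin B_i$. It may be infinite. Given all other entries of $\xi$, it equals $\xi_i(v)$ plus a constant. So $|\tau_i|<t$ has probability at most $2t/N$.

If $v$ lies in the corridor, it is on a walk of length less than $t$ from a source in $F_0$ to a target. Let $i$ be the type of an arc of the walk at $v$. We claim that $|\tau_i|<t$. Suppose otherwise. Decrease $a_i(v)$ by $t$ if $v\in B_i$, and increase it by $t$ if $v\notin B_i$. The current pair remains optimal, so by Lemma 4(1) it forms a solution with some potential.

The length of a walk depends on the potential only at its two ends. At both ends, the potential is prescribed by the box. The change of weight shortens every arc of type $i$ at $v$ by $t$. The walk now has negative length, which contradicts tightness. □

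*Proof of Lemma 4(2)* If two pairs are optimal for a box, then $\tau_i=0$ for some $i$ and $v$. This has probability at most $2n/N$.

If three pairs are optimal, there are two coordinates $(i,v)$ on which they show three different membership patterns. Given the remaining entries of $\xi$, a tie among three patterns determines both of these entries. So this event has probability $O(n^2/N^2)$.

A call with $t=1$ that augments twice exhibits three optimal pairs. There are at most $nN$ calls with $t=1$, and each costs $\tilde O(n^2)$ queries. Those that augment twice thus contribute $\tilde O(n^5/N)$ queries in expectation.

Every other call costs $\tilde O(|F|)$ queries, where $F$ is either $F_0$ or the corridor of its parent. The recursion has depth $O(\log n)$, and the intervals at one depth are disjoint. By Lemma 13, a top-level call with parameter $t$ costs $\tilde O(|F_0|(1+t/N))$ queries in expectation. There are at most three top-level calls, and their values of $|F_0|t$ sum to $\|\overline p-\underline p\|_1$. The greedy bases and the extreme minimizers add $\tilde O(n)$ queries. □
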